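# Multi-rater delta: finite-sample limits to inference about the degree of agreement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *multi-rater delta* coefficient $\Delta$ measures agreement beyond chance when $R$ raters assign $n$ subjects to $K$ nominal categories. It is unaffected by marginal imbalance, but inference about it rests on a large-sample standard error (SE). This article studies what can be achieved in finite samples under the *delta* model, for $R>2$ or $K>2$. The answer depends on $\gamma$: the minimum, over categories, of the probability that the raters are not unanimous and at least two of them avoid that category. It is proved that: *i)* every valid lower limit of confidence $1-\varepsilon$ equals $-\infty$ with probability at least $(1-\varepsilon)(1-\gamma)^n$; *ii)* any coefficient that vanishes under independence and ignores how the unanimous responses are divided among categories needs at least order $1/\gamma\ge(1-\Delta)/D^2$ subjects to be significant, where $D$ is the probability of disagreement; and *iii)* once $n\gamma$ exceeds a constant, the shortest valid interval has length of order $\mathrm{SE}+(1-\Delta)/(n\gamma)$, with constants depending only on the confidence level. Results *ii)* and *iii)* assume $0\le\Delta<1$ and positive guessing probabilities. For $R=2$, the lower bound in *iii)* also assumes that no disagreement cell receives more than 90% of the guesses. Finally, along increasingly unbalanced populations of independent raters, the published interval with its $+.5$ rule can converge to the point $\Delta=1$.

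**Keywords:** confidence interval; *delta* agreement; lower bound; marginal imbalance; nominal agreement; sample size.

## 1. Introduction

Agreement studies often concern classifications in which one category is far more common than the others. Coefficients of the *kappa* type can then be small even though the raters almost always coincide (Feinstein & Cicchetti 1990). Martín Andrés & Femia Marzo (2004) proposed the *delta* coefficient to avoid this behaviour for two raters. Martín Andrés & Álvarez Hernández (2019), hereafter MA, extended it to any number of raters and obtained its maximum likelihood estimator and asymptotic SE. When the estimate is infinite, they recommend adding $.5$ to every frequency. The inferential results for *delta* known to us are large-sample results or simulations (for example, Ato *et al.* 2011).

That the value of a coefficient is unaffected by imbalance does not mean that the information about it is unaffected. The first aim of this article is to bound from below the number of subjects that *delta* requires, and to show that the bound applies to every coefficient with the same insensitivity.

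When enough subjects are available, the question becomes how precise the inference can be. The second aim is to determine the length of the shortest valid confidence interval at individual parameter values, within factors that do not depend on $n$, $R$, $K$ or the imbalance. This is done for $0\le\Delta<1$ and positive guessing probabilities, with one further restriction when $R=2$. The third aim is to show that the published interval can fail completely even though the model holds exactly.

These questions have precedents in other models. The *delta* model is a quasi-independence model (Tanner & Young 1985, Agresti 1992), and its chance agreements resemble the unseen individuals of a capture-recapture study with independent lists (Darroch 1958). Expression (4) below is a form of the Petersen identity, and the need for enough recaptures is classical (Robson & Regier 1964). Das *et al.* (2021) give approximate finite-sample inference for that problem, with bounds that involve a positive lower limit on the overlap between lists. Here $K$ cells are confounded at once, and the analogue of the overlap may tend to zero. The argument that forces confidence sets to be unbounded is due to Gleser & Hwang (1987); see also Dufour (1997). Our interval follows the idea of Fieller (1954). Our lower bounds use the two-point method of Le Cam (1973), and the comparison of valid intervals at each parameter value follows Cai *et al.* (2013).

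Section 2 sets out the model and defines $\gamma$. Section 3 gives the bounds on sample size, and Section 4 the results on intervals. Examples and conclusions occupy Sections 5 and 6. The theorems are proved in the appendices.

## 2. The *delta* model and its double dissents

Throughout, $R,K\ge2$ and $(R,K)\ne(2,2)$. The responses for one subject form a cell $x=(x_1,\dots,x_R)$, and the $n$ subjects are independent. Let $\mathbf t=(t,\dots,t)$ be the unanimous cell of category $t$, and let $\mathcal D$ be the set of non-unanimous cells. The model of MA is

$$p(x)=\sum_t\alpha_t1[x=\mathbf t]+B\,\pi(x),\qquad \pi(x)=\prod_r\pi_{x_rr},\qquad \Delta=\sum_t\alpha_t=1-B,\tag{1}$$

where $B\ge0$ and $\{\pi_{ir}\}_i$ is the guessing distribution of rater $r$. As in MA, the $\alpha_t$ and $\Delta$ may be negative, provided that $p\ge0$. Write

$$\nu=B\pi,\qquad P_t=\pi(\mathbf t),\qquad \lambda_t=BP_t,\qquad D=p(\mathcal D),$$

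so that $B=D+\sum_t\lambda_t$. Any probability table that coincides on $\mathcal D$ with a product measure of total mass $B'$ belongs to the model, with coefficient $1-B'$.

A parameter value is *interior* if $B>0$ and all $\pi_{ir}>0$. At such a value the asymptotic SE of MA is given by

$$\mathrm{SE}^2=\frac{\sigma^2}{n},\quad \sigma^2=B(\Delta+H),\quad H=\frac{X}{(R-1)X-1},\quad X=\sum_tX_t,\quad X_t=\Big(\sum_r\pi_{tr}^{-1}-P_t^{-1}\Big)^{-1},\tag{2}$$

with the limiting value $H=1/(R-1)$ if some $X_t$ is infinite.

Let $N_t(x)$ be the number of responses in $x$ other than $t$. A *double dissent* from $t$ is a cell of $\mathcal G_t=\{x\in\mathcal D:N_t(x)\ge2\}$. Define

$$G_t=p(\mathcal G_t),\qquad A_t=p(N_t=1)=D-G_t,\qquad \gamma=\min_tG_t.\tag{3}$$

At interior values $\gamma>0$. A bar denotes an observed proportion, and $\bar\gamma=\min_t\bar G_t$.

Each $x\in\mathcal G_t$ can be split into two cells of $\mathcal D$. The cell $x'$ keeps the first response other than $t$ and has $t$ everywhere else. The cell $x''$ replaces that response by $t$ and keeps the rest. For given $t$ the pair determines $x$. Moreover, $x'$ ends in $t$ and $x''$ begins with $t$. Since $\nu$ is a product measure, $\lambda_t\nu(x)=\nu(x')\nu(x'')$, and so

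$$\lambda_tG_t=U_t,\quad\text{where}\quad U_t=\sum_{x\in\mathcal G_t}p(x')p(x'').\tag{4}$$

Thus $\Delta=1-D-\sum_tU_t/G_t$ whenever $\gamma>0$. Also $U_t\le A_t\,p(x\in\mathcal D,\,x_1=t)$. Summing over $t$ gives $\gamma(B-D)\le(D-\gamma)D$, that is,

$$\gamma\,(1-\Delta)\le D^2.\tag{5}$$

A confidence interval or limit, possibly randomized, will be called *valid* if its coverage is at least $1-\varepsilon$ at every parameter value of (1), for the given $n$, $R$ and $K$.

## 3. Lower bounds on the sample size

### *3.1. Confidence limits for delta*

**Theorem 1.** *At every parameter value, every valid lower limit $L$ for $\Delta$ satisfies*

$$\Pr(L=-\infty)\ge(1-\varepsilon)(1-\gamma)^n.$$

*There is a valid lower limit for which $\Pr(L=-\infty)\le K(1-\gamma)^n$ at every parameter value.*

The proof is in Appendix A. The number that governs whether a finite limit can be given is therefore $n\gamma$. It can be very small even when the expected number of disagreements, $nD$, is large.

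### *3.2. Any coefficient unaffected by marginal imbalance*

Let $T$ be any coefficient defined on the interior tables of the model and having two properties:

* *Chance correction:* $T=0$ when the raters are independent.
* *Insensitivity to imbalance:* $T$ does not change when probability is transferred from one unanimous cell to another.

By (4), $\Delta$ has both properties.

**Theorem 2.** *Consider any test of $T=0$ whose type I error is at most $\varepsilon$ at all tables with $T=0$. At every interior value with $\Delta\ge0$, its power is at most*

$$\varepsilon+n\gamma\le\varepsilon+\frac{nD^2}{1-\Delta}.$$

If $\Delta$ stays fixed while imbalance makes $D$ small, the required sample size therefore grows at least as $D^{-2}$. By comparison, order $D^{-1}$ subjects suffice to estimate $D$ itself with small relative error.

The quadratic cost persists if negative $\alpha_t$ are forbidden. Suppose that, at an interior value, $\alpha_t=\Delta\geq0$, the other $\alpha_s$ are zero, and each rater responds other than $t$ with probability at most $\eta$. Appendix A shows that no level-$\varepsilon$ test of independence then has power above

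$$\varepsilon+\binom R2\frac{n\eta^2}{1-\Delta}.\tag{6}$$

## 4. Interval estimation with the *delta* model

### *4.1. An interval valid in finite samples*

Let $\mathcal C_t=\{(x',x''):x\in\mathcal G_t\}$. For $s<t$, let $\mathcal C_{st}$ consist of the $R-1$ pairs

$$\big((\underbrace{s,\dots,s}_{j},t,\dots,t),\ (\underbrace{t,\dots,t}_{j},s,\dots,s)\big),\qquad j=1,\dots,R-1.$$

In each of these pairs the product of the two cell probabilities is $\lambda_s\lambda_t$.

Assume $n\ge2$. Among the $n(n-1)$ ordered pairs of distinct subjects, let $\bar U_t$ and $\bar U_{st}$ be the proportions that fall in $\mathcal C_t$ and $\mathcal C_{st}$. They are unbiased for $\lambda_tG_t$ and $(R-1)\lambda_s\lambda_t$. For a vector $w\ge0$ of candidate values of the $\sqrt{\lambda_t}$, put

$$W(w)=\sum_t\Big(\sqrt{\bar U_t}-w_t\sqrt{\bar G_t}\Big)^2+\sum_{s<t}\Big(\sqrt{\bar U_{st}}-\sqrt{R-1}\,w_sw_t\Big)^2.\tag{7}$$

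Set $z=21/\varepsilon$. Let $\mathcal I$ be the smallest interval containing all values $1-b$ for which there are $d\in[0,1]$ and $w\ge0$ with

$$b=d+\sum_tw_t^2,\qquad n(\bar D-d)^2\le z\,d(1-d),\qquad nW(w)\le z\,b.\tag{8}$$

### *4.2. Length of the shortest valid interval*

Define

$$\ell=\mathrm{SE}+\frac{1-\Delta}{n\gamma}.\tag{9}$$

**Theorem 3.** *Let $0<\varepsilon\le1/8$. The interval $\mathcal I$ is valid. At every interior value with $\Delta\ge0$, the following also hold.*

*(a) If $n\gamma\ge160z$, then with probability at least $1-2\varepsilon$ the interval $\mathcal I$ contains $\Delta$ and lies within*

$$\Delta\pm\Big(24\sqrt z\;\mathrm{SE}+1200\,z\,\frac{1-\Delta}{n\gamma}\Big).$$

*(b) Suppose that $R\ge3$, or that $R=2$ and $\pi_{s1}\pi_{t2}\le.9$ for all $s\ne t$. If $n\gamma\ge1$, then every valid interval has length at least $10^{-6}\ell$ with probability at least $1/2$.*

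Validity and part (a) are proved in Appendix C, and part (b) in Appendix D. The competitor in (b) may be designed for the particular parameter value under consideration, whereas $\mathcal I$ uses no knowledge of it. Length is assessed in probability because Theorem 1 makes the expected length infinite whenever $\gamma<1$.

### *4.3. The interval based on the estimated SE*

Let $\hat\Delta$ and $\widehat{\mathrm{SE}}$ be computed as MA prescribe, including the addition of $.5$ to all frequencies when the estimate is infinite (their Section 4.1 and supplement SM1).

**Theorem 4.** *Fix $R$, $K$ and values $\alpha_t\ge0$ with $\Delta<1$. Let every rater guess category 1 with probability $1-\eta_n$ and each other category with probability $\eta_n/(K-1)$, where $n\eta_n\to\infty$ and $n\eta_n^2\to0$. Then $\hat\Delta\to1$ and $\widehat{\mathrm{SE}}\to0$ in probability.*

The proof is in Appendix E. The coverage of the usual normal interval consequently tends to zero at every nominal level. The case $\alpha_1=\dots=\alpha_K=0$ is that of independent raters.

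## 5. Examples

Table 1 gives the double dissents in the four data sets analysed by MA. In the psychiatric data, (4) gives $\hat\lambda_1=.2$, $\hat\lambda_2=.0025$ and $\hat\lambda_3=0$, which reproduces $\hat\Delta=.6875$. The denominator of $\hat\lambda_1$ comes from a single subject. The model fits these data exactly, so they may be taken as a population. In samples of 100 from it, every valid 95% lower limit is $-\infty$ with probability at least $.95\times.99^{100}\approx.35$.

For Theorem 4, let three raters independently flag each of 10,000 subjects with probability $.002$, so that $\Delta=0$. With probability about $.89$ no subject is flagged more than once. Suppose that this happens and that each rater flags 20 subjects. After adding $.5$, the six disagreement cells contain $20.5$ three times and $.5$ three times, and the model fits exactly. Expressions (4) and (2) give

$$\hat\Delta=1-\frac{63+840.5+.012}{10{,}004}=.910,\qquad \hat H\approx573,\qquad\widehat{\mathrm{SE}}=.072.$$

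One would report $\Delta\ge.79$ with 95% confidence, although no two raters ever flagged the same subject.

Finally, the second term of (9) can dominate even when $n\gamma\to\infty$. Take $R=3$, $K=2$, $\Delta=1/2$ and $\pi_{11}=\pi_{22}=\pi_{23}=\eta=n^{-3/4}$. Then $X_1=-(1-\eta)^2/\eta$ and $X_2=-\eta^2/(1-\eta)$ are negative, so $H<1/2$ and $\mathrm{SE}\le n^{-1/2}$. But $\gamma\sim\eta$, and valid intervals need length of order $n^{-1/4}$.

## 6. Conclusions

The insensitivity of *delta* to marginal imbalance has a cost in sample size, and no chance-corrected coefficient with the same insensitivity avoids it. The cost is governed by $n\gamma$. Under the conditions of Theorem 3, the SE of MA and the single additional term $(1-\Delta)/(n\gamma)$ describe the best attainable precision, however many raters and categories there are.

In practice, the count $n\bar\gamma$ should be reported with $\hat\Delta$. When it is zero, the finite interval obtained by adding $.5$ should not be read as evidence of agreement.

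The constants in Theorem 3 have not been optimized, and $\mathcal I$ is too conservative for routine use with small studies. No optimality is claimed for the two-rater tables excluded in part (b), or for $\Delta<0$.

## APPENDICES

Write $c=R-1$, and let TV denote total variation distance. At interior values put

$$\rho_t=G_t/B,\qquad \rho=\gamma/B,\qquad a_t=\pi(N_t=1),\qquad \beta_t=\pi(N_t\ge2)=\rho_t+\sum_{s\ne t}P_s.$$

A cell has $N_t\le1$ for at most two categories. Hence $\sum_tA_t\le2D$ and $\sum_t(P_t+a_t)\le2$.

### A. Bounds on the sample size (Theorems 1 and 2)

*Theorem 1.* Choose $t$ with $G_t=\gamma$. We may assume $\gamma<1$. Let $p_0$ be $p$ conditioned on the complement of $\mathcal G_t$. For $i\ne t$, let $m_{ir}$ be the $p_0$-probability that rater $r$ responds $i$ and all the others respond $t$.

Consider the product measure $M\prod_r\mu_r(x_r)$, where $\mu_r(t)=1$ and $\mu_r(i)=m_{ir}/M$. It has mass at least $M$, equals $p_0$ where $N_t=1$, and gives $\mathcal G_t$ mass $O(1/M)$. Use it on $\mathcal D$, use $p_0$ on the unanimous cells, and normalize. As $M\to\infty$, the resulting model tables converge to $p_0$ and their coefficients tend to $-\infty$.

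Validity therefore gives $\Pr_{p_0}(L\le-k)\ge1-\varepsilon$ for every $k$, and so $\Pr_{p_0}(L=-\infty)\ge1-\varepsilon$. Under $p$, no subject falls in $\mathcal G_t$ with probability $(1-\gamma)^n$. Conditionally on this event the data are a sample from $p_0$, which proves the lower bound.

For the converse, let $D_+$ be the exact binomial upper limit computed from $n\bar D$, and $\gamma_-$ the exact lower limit computed from $n\bar\gamma$, each with error $\varepsilon/2$. Since $\bar\gamma\le\bar G_t$, we have $\Pr(\gamma_->\gamma)\le\varepsilon/2$. By (5), $L=1-D_+^2/\gamma_-$ is valid. It is infinite only if some $\bar G_s=0$, which has probability at most $K(1-\gamma)^n$. ∎

*Theorem 2.* For a category $t$ and $\theta>0$, the measure

$$\nu_\theta(x)=\theta^{N_t(x)-1}\nu(x)\tag{A1}$$

is a product measure. Its mass is $B\le1$ at $\theta=1$ and tends to infinity as $\theta\to0$. Choose $\theta\le1$ for which the mass is 1. Then $\nu_\theta$ is an independence table, and $T(\nu_\theta)=0$.

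Take $t$ with $G_t=\gamma$. Form $q$ from $p$ by lowering each cell of $\mathcal G_t$ to its value under $\nu_\theta$ and moving the removed probability to $\mathbf t$. Then $q=\nu_\theta$ on $\mathcal D$, so $T(q)=0$. Also $\mathrm{TV}(p^n,q^n)\le n\gamma$. This and (5) prove the theorem. ∎

In the situation of (6), use the category $t$ specified there and compare $p$ directly with $\nu_\theta$. They coincide where $N_t=1$, and $\nu_\theta\le p$ where $N_t\ge2$. Their distance is therefore at most $B\beta_t\le B\binom R2(\eta/B)^2$, which gives (6).

### B. Properties of the asymptotic variance

Fix an interior value. Expectations in this appendix are under $\pi$. Call a function *additive* if it has the form $\sum_rg_r(x_r)$. The orthogonal projection of $1[x=\mathbf t]$ on the additive functions is

$$\Pi_t(x)=P_t\Big(\sum_r\frac{1[x_r=t]}{\pi_{tr}}-c\Big).$$

The residuals $\psi_t=1[x=\mathbf t]-\Pi_t$ have Gram matrix $\Gamma_{st}=P_s\psi_t(\mathbf s)$. Thus $\Gamma_{tt}=P_t\beta_t$, and $\Gamma_{st}=cP_sP_t$ for $s\ne t$. Equivalently,

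$$\Gamma=\operatorname{diag}(P_tk_t)+cPP^{\top},\qquad k_t=\beta_t-cP_t=-P_t/X_t.$$

For any vector $u$, put $\psi=\sum_tu_t\psi_t$. If $x\in\mathcal G_t$, additivity gives

$$u_t=\psi(\mathbf t)+\psi(x)-\psi(x')-\psi(x'').$$

Bound $u_t^2$ by four times the sum of the four squares, multiply by $P_t\pi(x)=\pi(x')\pi(x'')$, and sum over $\mathcal G_t$. Each of the four resulting sums is at most $\mathrm E\psi^2$, so

$$P_t\rho_tu_t^2\le16\,u^\top\Gamma u.\tag{B1}$$

In particular, $\Gamma$ is positive definite.

From now on let $u=\Gamma^{-1}P$. Then $k_tu_t=1-cP^\top u$ for every $t$. If no $k_t$ vanishes, it follows that $P^\top u=(cP^\top u-1)X$. Otherwise $P^\top u=1/c$. In both cases $P^\top u=H$. The Cauchy–Schwarz inequality now gives

$$(P^\top y)^2\le H\,y^\top\Gamma y\quad\text{for all }y,\qquad H\ge P_t/\beta_t,\qquad H\ge\sum_tP_t.\tag{B2}$$

The second inequality takes $y$ to be a coordinate vector. The third takes $y=(1,\dots,1)$, for which $y^\top\Gamma y\le\sum_tP_t$. Since $1-D=\Delta+B\sum_tP_t$, we obtain

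$$BH\le\sigma^2\quad\text{and}\quad D(1-D)\le\sigma^2\qquad\text{when }\Delta\ge0.\tag{B3}$$

Consider the additive function $f=1+\sum_tu_t\Pi_t$. The function $1-\sum_tu_t\psi_t$ equals $f$ on $\mathcal D$, and it vanishes on the unanimous cells because $\Gamma u=P$. Therefore

$$f(\mathbf t)=u_t,\qquad \mathrm E(f1_{\mathcal D})=1,\qquad \mathrm E(f^21_{\mathcal D})=\mathrm Ef=1+H.\tag{B4}$$

We claim that

$$1+H\le\max f\le16/\rho.\tag{B5}$$

The first inequality follows from (B4). For the second there are two cases.

If $cH<1$, then (B2) gives $k_t\ge\beta_t(1-cH)$, so $0<u_t\le1/\beta_t\le1/\rho$. Since $\Pi_t\le P_t+a_t$, we get $f\le1+2/\rho$.

If $cH\ge1$, then $u_t>0$ implies $k_t\le0$. This cannot happen for two categories, since a nonzero $y$ supported on them with $P^\top y=0$ would have $y^\top\Gamma y\le0$. As $H>0$, exactly one coordinate $u_j$ is positive. At $\mathbf j$ the function $\Pi_j$ is maximal and the other $\Pi_t$ are minimal, so $\max f=u_j$. By (B1), $P_j\rho u_j^2\le16H\le16P_ju_j$. This proves (B5).

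### C. Coverage and length of the proposed interval (Theorem 3a)

*Coverage.* Let $\mathcal C$ be a set of pairs of cells with probability $U$ under $p\otimes p$. Let its two projections have probabilities $q_1$ and $q_2$, and let $\bar U$ be its observed proportion among ordered pairs of distinct subjects.

The symmetrized indicator of $\mathcal C$ has variance $\zeta_2\le U$. Its conditional mean given one subject has variance $\zeta_1\le U(q_1+q_2)/2$. The variance formula of Hoeffding (1948) gives

$$\operatorname{Var}\bar U=\frac{4(n-2)\zeta_1+2\zeta_2}{n(n-1)}\le\frac{2U(q_1+q_2)}n+\frac{4U}{n^2}.$$

Using $U\le q_1q_2$, we obtain

$$\mathrm E\big(\sqrt{\bar U}-\sqrt U\big)^2\le\min\Big\{\frac{\operatorname{Var}\bar U}U,\,2U\Big\}\le\frac{2(q_1+q_2)}n+\min\Big\{\frac4{n^2},\,2q_1q_2\Big\}\le\frac{4(q_1+q_2)}n.\tag{C1}$$

The final bound is trivial when $U=0$.

Over the sets $\mathcal C_t$, the values $q_1+q_2$ sum to at most $2D$, because $x'$ ends in $t$ and $x''$ begins with $t$. Over the sets $\mathcal C_{st}$ they sum to at most $D$, because all the cells involved are distinct. Also $\mathrm E(\sqrt{\bar G_t}-\sqrt{G_t})^2\le1/n$. With $v_t=\sqrt{\lambda_t}$, expressions (4) and (C1) yield

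$$n\,\mathrm EW(v)\le16D+2\sum_t\lambda_t+4D\le20B.$$

By Markov's inequality, $(d,w)=(D,v)$ violates (8) with probability at most $1/z+20/z=\varepsilon$. Interiority was not used, so $\mathcal I$ is valid.

*A deterministic inequality.* Now fix an interior value. Given $t$, let $j\ne t$ maximize $\lambda_j$. For $s\notin\{j,t\}$, each of the $c$ pairs associated with $\{j,s\}$ in Section 4.1 consists of two cells of $\mathcal G_t$. Their probabilities sum to at least $2\sqrt{\lambda_j\lambda_s}\ge2\lambda_s$. Hence

$$c\sum_{s\ne j,t}\lambda_s\le G_t/2.\tag{C2}$$

For any $w$, put $e=w-v$ and

$$Q^2=\sum_tG_te_t^2+c\sum_{s<t}(w_sw_t-v_sv_t)^2.$$

We shall prove that

$$\Big|\sum_tw_t^2-\sum_t\lambda_t\Big|\le2\sqrt H\,Q+5Q^2/\gamma.\tag{C3}$$

Let $y$ solve the strictly diagonally dominant system

$$G_ty_t+c\sum_{s\ne t}\lambda_s(y_s+y_t)=1,\qquad t=1,\dots,K.\tag{C4}$$

In the equation for which $|y_t|$ is largest, no term has sign opposite to $y_t$. Thus $\max_t|y_t|\le1/\gamma$.

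In equation $t$, by (C2), the terms of the sum with $s\ne j$ have absolute values totalling at most $G_t/\gamma$. The equation itself then bounds the term with $s=j$ by $1+2G_t/\gamma$. Consequently

$$c\sum_{s\ne t}\lambda_s|y_s+y_t|\le4G_t/\gamma.\tag{C5}$$

Multiplying (C4) by $\lambda_ty_t$ and summing gives

$$J:=\sum_t\lambda_ty_t=\sum_tG_t\lambda_ty_t^2+c\sum_{s<t}\lambda_s\lambda_t(y_s+y_t)^2.$$

This exceeds $B^2y^\top\Gamma y$ by $(c-1)\sum_{s<t}\lambda_s\lambda_t(y_s^2+y_t^2)\ge0$. By (B2), $J^2\le HJ$, and so $J\le H$.

Multiplying (C4) instead by $v_te_t$ and summing gives

$$\sum_tv_te_t=\sum_tG_ty_tv_te_t+c\sum_{s<t}(y_s+y_t)v_sv_t\big\{(w_sw_t-v_sv_t)-e_se_t\big\}.$$

Without the terms in $e_se_t$, the right side is at most $\sqrt J\,Q$ in absolute value, by Cauchy–Schwarz. Since $2v_sv_t|e_se_t|\le\lambda_se_t^2+\lambda_te_s^2$, expression (C5) bounds the remaining terms by $2Q^2/\gamma$. Finally, $\sum_te_t^2\le Q^2/\gamma$. As $w_t^2-\lambda_t=2v_te_t+e_t^2$, (C3) follows.

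*Length.* Assume $\Delta\ge0$ and $n\gamma\ge160z$. We first bound the probability that $\bar G_t<G_t/4$ for some $t$.

At most three categories have $A_t>D/2$. By Chebyshev's inequality, each contributes at most $2/(n\gamma)$. For any other category $G_t\ge D/2$, so the event requires $|\bar D-D|$ or $|\bar A_t-A_t|$ to exceed $3D/16$. The variances of $\bar D$ and of all the $\bar A_t$ sum to at most $3D/n$, so these categories together contribute at most $86/(nD)$. The total is at most $92/(n\gamma)\le\varepsilon$.

Thus, with probability at least $1-2\varepsilon$, the pair $(D,v)$ satisfies (8) and all $\bar G_t\ge G_t/4$. On this event take any solution of (8), and let $\xi=|b-B|$. Comparing the terms of $W(w)$ and $W(v)$ gives

$$Q^2\le8\{W(w)+W(v)\}\le8z(2B+\xi)/n.$$

Both $d$ and $D$ satisfy the middle condition of (8), so

$$|d-D|\le\sqrt{z/n}\,\big(2\sqrt{D(1-D)}+\sqrt{|d-D|}\big).$$

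By (B3) and the inequality between arithmetic and geometric means,

$$|d-D|\le4\sqrt z\,\mathrm{SE}+\frac zn,\qquad 2\sqrt HQ\le8\sqrt z\,\mathrm{SE}+\frac{32zH}n+\frac\xi4,\qquad \frac{5Q^2}\gamma\le\frac{80zB}{n\gamma}+\frac\xi4.$$

By (C3), $\xi$ is at most the sum of these three bounds. Using $H\le16B/\gamma$ and $1\le B/\gamma$, we conclude that $\xi\le24\sqrt z\,\mathrm{SE}+1186\,zB/(n\gamma)$. ∎

### D. Lower bound on the length (Theorem 3b)

Call $\delta$ *undetectable* if there is a model table $q$ whose coefficient differs from $\Delta$ by at least $\delta$ and for which $\mathrm{TV}(p^n,q^n)\le1/4$. A valid interval then contains both coefficients with $p$-probability at least $3/4-2\varepsilon\ge1/2$.

It suffices that $\mathrm{TV}(p,q)\le1/(4n)$. It also suffices that $\chi^2(q\|p)\le1/(5n)$, since $\frac12\sqrt{e^{1/5}-1}<\frac14$. Four constructions will be used.

**1)** *The number $\min\{\mathrm{SE}/10,\ \rho\sigma^2/64\}$ is undetectable.* By (B4), $\phi=f1_{\mathcal D}-B$ has mean 0 and variance $\sigma^2$ under $p$. Put

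$$h=\min\{1/(5\sigma\sqrt n),\ \rho/32\},\qquad q=pe^{h\phi}/Z,$$

where $Z$ normalizes $q$. By (B5), $2h\phi\le1$. As $e^y\le1+y+y^2$ for $y\le1$, we have $1\le Z\le1+h^2\sigma^2$ and $\chi^2(q\|p)\le4h^2\sigma^2\le1/(5n)$.

On $\mathcal D$, $q$ equals $\nu e^{h(f-B)}/Z$, which is a product measure because $f$ is additive. By Jensen's inequality its mass is at least

$$B\exp(h\sigma^2/B-h^2\sigma^2)\ge B+h\sigma^2/2.$$

**2)** *The number $1/(4n)$ is undetectable.* Multiply the cells of $\mathcal D$ by $1-1/(4nD)$, and move the freed probability $1/(4n)$ to a unanimous cell. This lowers $B$ by $B/(4nD)\ge1/(4n)$.

**3)** *For any $t$ and $r$, the number $1/(10nm)$ is undetectable, where $m=1-\prod_{r'\ne r}\pi_{tr'}$.* For $m>1/2$ this follows from construction 2. Otherwise put $\tau=1/(4nm)$, and replace the factor $B\pi_{ir}$ of $\nu$ by $B\pi_{ir}+\tau1[i=t]$. This adds mass $\tau m=1/(4n)$ to $\mathcal D$. Keep the unanimous cells of $p$ and normalize. Then $B$ increases by $\tau(1-Bm)/(1+\tau m)\ge2\tau/5$.

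**4)** *If $R=2$, the number $P_t/(16n\rho_t)$ is undetectable for every $t$.* Use (A1) on $\mathcal D$ with $\theta=1\pm h$, where $h=1/(4\sqrt{nG_t})\le1/4$. Keep the unanimous cells of $p$, and normalize by $Z_\pm=1\pm hG_t$. Both tables have $\chi^2\le h^2G_t/Z_\pm^2\le1/(9n)$.

The mass of $\nu_\theta$ is $\lambda_t/\theta+A_t+\theta B\beta_t$, and its average over the two signs is at least $B+\lambda_th^2$. The $Z_\pm$ average to 1. Hence one of the two normalized masses is at least $B+\lambda_th^2$.

We next show that $1/(160000\,n\rho)$ is undetectable.

*Case $R\ge3$.* First, some category has $\beta_t\le3\rho$. Start with a category $t$ for which $\rho_t=\rho$, and take $j$ as in (C2). Then $\beta_t\le5\rho/4+P_j$, which suffices if $P_j\le\rho$. Otherwise, note that every cell with $N_j=1$ belongs to $\mathcal G_t$, so $a_j\le\rho<P_j$. The odds $o_r=1/\pi_{jr}-1$ then have sum $O=a_j/P_j<1$, and

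$$\beta_j=P_j\Big\{\prod_r(1+o_r)-1-O\Big\}\le P_jO^2\le\rho.$$

Fix, then, a category $t$ with $\beta_t\le3\rho$. If $\rho\ge1/12$, use construction 2. If some $\pi_{tr}\le1/2$, then $m\le2\beta_t\le6\rho$ in construction 3, which suffices.

In the remaining case all the odds $1/\pi_{tr}-1$ are below 1. If $O$ now denotes their sum, then $a_t=P_tO$ and $\beta_t\ge P_tO(O-1)/2$. Thus $a_t\le\max(3P_t,\beta_t)$, and

$$1=P_t+a_t+\beta_t\le4P_t+1/2.$$

So $P_t\ge1/8$, and (B2) and (B3) give $\sigma^2\ge B/(24\rho)$. Since $n\gamma\ge1$, we have $\mathrm{SE}\ge1/(5n\rho)$ and $\rho\sigma^2\ge1/(24n\rho)$. Construction 1 applies.

*Case $R=2$.* Take $t$ with $\rho_t=\rho$. If $\pi_{t1},\pi_{t2}\ge.01$, use construction 4. Otherwise assume, by symmetry, that $\pi_{t1}<.01$. If $1-\pi_{t2}\le100\rho$, use construction 3 with $r=1$.

In the remaining case let $s\ne t$ maximize $\pi_{s1}$, and put $\mu_r=1-\pi_{tr}-\pi_{sr}$. The definition of $\rho_t$ gives

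$$\rho\ge(1-\pi_{t2})\mu_1,\qquad\rho\ge\pi_{s1}\mu_2.$$

Hence $\mu_1<.01$, $\pi_{s1}>.98$ and $\mu_2\le\rho/.98\le(1-\pi_{t2})/98$. The hypothesis $\pi_{s1}\pi_{t2}\le.9$ gives $1-\pi_{t2}>.08$. It follows that $P_s>.07$ and $\mu_1+\mu_2\le14\rho$. Every cell of $\mathcal G_s$ contains a response outside $\{s,t\}$, so $\rho_s\le14\rho$. Construction 4 applies to category $s$.

*Conclusion.* Recall that $\ell=\mathrm{SE}+1/(n\rho)$. If $\mathrm{SE}\le1/(n\rho)$, we have shown that $\ell/320000$ is undetectable. Otherwise $\rho\sigma^2=n\rho\,\mathrm{SE}^2>\mathrm{SE}$, and construction 1 shows that $\ell/128$ is undetectable. ∎

### E. Effect of adding .5 to the frequencies (Theorem 4)

Let $d_{ir}=p(x\in\mathcal D,\,x_r=i)$. Every finite solution of the likelihood equations satisfies $\hat d_{ir}=\bar d_{ir}$ for all $i$ and $r$ (MA, Appendix B). Consequently $\hat D=\bar D$ and

$$\sum_{x\in\mathcal D}\{N_t(x)-1\}\hat p(x)=\sum_{x\in\mathcal D}\{N_t(x)-1\}\bar p(x)\quad\text{for all }t.\tag{E1}$$

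Here $nG_1\le n\binom R2\eta_n^2\to0$, while the expected count of each cell with $N_1=1$ tends to infinity. With probability tending to 1, therefore, $\bar G_1=0$ and all $\bar d_{ir}>0$. A finite solution would be interior, which contradicts (E1) for $t=1$. This is the case in which MA add $.5$.

From here on, bars and hats refer to the augmented table, of size $n'=n+K^R/2$. All its counts are positive, so the log-linear fit on $\mathcal D$ exists and is interior. The right side of (E1) is at least $1/(2n')$, and the left side is at most $c\hat G_t$. Thus $\hat\gamma\ge1/(2cn')$.

Since $n'\bar D=O_p(n\eta_n)$, applying (5) and (B5) to the fitted model gives

$$1-\hat\Delta=\hat B\le2cn'\bar D^2=O_p(n\eta_n^2),\qquad \widehat{\mathrm{SE}}^2\le\frac{16\hat B^2}{n'\hat\gamma}\le32c\hat B^2.$$

Both tend to zero in probability. ∎

**Table 1**

**Double dissents in the data sets analysed by MA**

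| *Data* | $R$ | $n$ | *Disagreements* $n\bar D$ | $n\bar G_1,\ n\bar G_2,\ n\bar G_3$ | $n\bar\gamma$ |
|---|---|---|---|---|---|
| Psychiatric diagnoses (their Table 1) | 2 | 100 | 11 | 1, 4, 6 | 1 |
| Unbalanced modification (their Section 5) | 2 | 100 | 6 | 2, 2, 2 | 2 |
| Cognitive responses (their Table 2) | 3 | 164 | 64 | 45, 36, 51 | 36 |
| Unbalanced modification (their Table 3) | 3 | 164 | 42 | 35, 24, 34 | 24 |
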